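# Gradient Noise Can Freeze Riemannian Diffusion Adaptation for Exponentially Long in Hyperbolic Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Error bounds for constant step size Riemannian diffusion adaptation contain the single-agent noise term $\zeta\mu\sigma^2$, where $\zeta$ is the curvature factor, $\mu$ the step size and $\sigma^2$ the noise variance. Euclidean theory suggests that cooperation should quickly divide this term by the number of agents $K$. We show that this can take exponentially long, even when the agents share one strongly geodesically convex risk and start from one point. On the hyperbolic plane with isotropic noise, for every network, small fixed $\mu\sigma$, large $\zeta$ and combination step size $\alpha\le1/\zeta$, we construct an instance whose excess risk remains $\Omega(\zeta\mu\sigma^2)$ for $e^{\Omega(\zeta)}$ iterations. Two further results use dimension $2K$ and noise orthogonal to the current iterates. For the complete graph we find the exact learning curve in a small-step limit, where centralized accuracy is reached after $\exp((1+o(1))\mu^2\sigma^2/2\alpha)$ iterations. For a large star started far from the optimum, the delay is exponential in $K$ for every $\alpha\le1$, and also for exact Fréchet averaging.

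## 1. Introduction

Consider $K$ agents that cooperate over a network to solve

$$\min_{w\in\mathcal M}\ \frac1K\sum_{k=1}^K J_k(w) \tag{1}$$

on a Riemannian manifold $\mathcal M$, each having access to noisy gradients of its own risk $J_k$. The Riemannian diffusion adaptation strategy of Wang et al. (2025a) alternates a stochastic gradient step of constant size $\mu$ with a tangent-space averaging step of size $\alpha$. For geodesically convex risks, their Theorem 5.15 has a residual term proportional to $\zeta\mu\sigma^2$. Under negative curvature, $\zeta$ grows linearly with the size of the domain.

A single agent already achieves this order, whereas a centralized method replaces $\sigma^2$ by $\sigma^2/K$. Can the same improvement be proved for the network? In Euclidean space, with identical quadratic risks and doubly stochastic weights, the network centroid obeys exactly the centralized recursion. Wang et al. point out that this linear centroid is unavailable on a manifold. We show that its loss can have an exponential cost.

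All our examples have curvature $-1$, the common risk $\frac\lambda2d^2(\cdot,w^*)$, a common starting point, and bounded zero-mean noise that is conditionally independent across agents. The contributions are the following.

1. **A lower bound on every network:** On the hyperbolic plane, let $\alpha\le1/\zeta$, let $\mu\sigma$ be small and fixed, and let $\zeta$ be large. There is an instance with isotropic noise whose expected excess risk is at least $\zeta\mu\sigma^2/100$ for $e^{\Omega(\zeta)}$ iterations (Theorem 5.9 and Corollary 5.10). For doubly stochastic weights this matches the single-agent upper bound up to a constant. The constant in the exponent depends on $\mu\sigma$ and the largest self-weight.

2. **The exact learning curve:** For the complete graph in dimension $2K$, with noise orthogonal to the iterates, we solve the dynamics in a small-step limit. The distance to the optimum moves from its non-cooperative value to its centralized value *linearly in the logarithm of time* (Theorem 5.11). The full benefit of cooperation is therefore present at steady state, but the transient is exponentially long.

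3. **Other combination rules:** With the same orthogonal noise and small $\mu\sigma$, a large star with Metropolis weights, started far from the optimum, is frozen for $\exp(K\mu^2\sigma^2/32\alpha)$ iterations (Theorem 5.12). This holds for every $\alpha\in(0,1]$, and with $\alpha=1$ in the exponent for exact Fréchet averaging.

The mechanism is geometric. Noise of length $\mu\sigma$ pushes each agent outward at a rate of order $\mu^2\sigma^2$, and averaging pulls it back. On the complete graph, for example, the agents settle on separate spokes of length about $\mu^2\sigma^2/\alpha$. From the end of a long spoke, the other agents and the optimum all appear in almost the same direction. The gradient then shortens the spokes but barely moves their common center.

## 2. Related work

**Cooperation in Euclidean spaces:** Under standard assumptions, diffusion and related strategies match centralized performance for small step sizes (Sayed, 2014), after a transient that is polynomial in the network parameters (Lian et al., 2017).

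**Decentralized optimization on manifolds:** Wang et al. (2024) combine estimates by an inner optimization, which Wang et al. (2025a) replace by one tangent-space step. The latter require $\alpha\le1/h_{\max}$, where $h_{\max}$ bounds the Hessian of the consensus penalty. In hyperbolic space, $h_{\max}$ has order $\zeta$ when the self-weights are bounded away from one. Step sizes $\alpha\le1/\zeta$ are also used by Chen & Sun (2024), Sahinoglu & Shahrampour (2025), Wang et al. (2025b) and Nguyen & Uribe (2026a). The noise term in the last of these works likewise has no factor $1/K$.

Fréchet averaging is analyzed by Chen & Sun (2024) and Nguyen & Uribe (2026b). Cai et al. (2026) obtain curvature-free regret when every observed loss is horospherically convex, a condition that unbiased noise need not respect. These works give upper bounds on the error. We know of no earlier exponential separation between diffusion and centralized learning for geodesically convex risks.

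**Lower bounds under negative curvature:** Criscitiello & Boumal (2022; 2023) prove oracle lower bounds that grow polynomially with $\zeta$. Our instances are easy for centralized stochastic gradient descent. Their difficulty comes from keeping several coupled estimates.

**Coupled random walkers:** Our spoke picture is an analogue of the heuristic of de Gennes (1975), in which a star polymer among obstacles moves only after an exponentially rare retraction of an arm. Gallesco et al. (2009) prove that tethered walkers on a homogeneous tree are strictly slower than a single walker. Carrillo et al. (2024) study ground states that balance attraction against diffusion in hyperbolic space. Our proofs use no results from these works.

## 3. Background

Let $\mathbb H^n$ be hyperbolic space of curvature $-1$. We realize it as the upper sheet of $\langle x,x\rangle=-1$ in Minkowski space $\mathbb R^{1,n}$. With $\delta=d(x,y)$,

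$$\cosh\delta=-\langle x,y\rangle,\qquad \exp_x(v)=\cosh\|v\|\,x+\frac{\sinh\|v\|}{\|v\|}v,\qquad \exp_x^{-1}(y)=\frac{\delta}{\sinh\delta}(y-\cosh\delta\,x). \tag{2}$$

Write $\rho(x)=d(x,w^*)$ and $\zeta(r)=r\coth r$. On a Hadamard manifold with curvature at least $-1$,

$$\|v\|^2\ \le\ \rho(\exp_xv)^2-\rho(x)^2+2\langle v,\exp_x^{-1}w^*\rangle\ \le\ \zeta(\rho(x))\|v\|^2. \tag{3}$$

The left inequality is the law of cosines in nonpositive curvature. The right one is Lemma 5 of Zhang & Sra (2016).

We also use Azuma's inequality: a sum of martingale differences bounded in absolute value by constants $b_j$ exceeds $x>0$ with probability at most $\exp(-x^2/(2\sum_jb_j^2))$.

## 4. The algorithms

Let $C=[c_{\ell k}]$ be left-stochastic, that is, $c_{\ell k}\ge0$ and $\sum_\ell c_{\ell k}=1$. Riemannian diffusion adaptation is the recursion

$$\phi_{k,t}=\exp_{w_{k,t-1}}\big(-\mu\widehat{\nabla J}_k(w_{k,t-1})\big), \tag{4}$$

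$$w_{k,t}=\exp_{\phi_{k,t}}\Big(\alpha\sum_{\ell}c_{\ell k}\exp^{-1}_{\phi_{k,t}}(\phi_{\ell,t})\Big). \tag{5}$$

*Fréchet averaging* replaces (5) by $w_{k,t}=\arg\min_w\sum_\ell c_{\ell k}d^2(w,\phi_{\ell,t})$. The *non-cooperative* strategy has $\alpha=0$. The *centralized* strategy keeps one iterate and applies (4) with the average of the $K$ stochastic gradients at that iterate.

## 5. Theoretical analysis

### 5.1. Assumptions and auxiliary results

Throughout, $K\ge2$, $\sigma$ bounds the noise of one agent, and

$$s\triangleq\mu\sigma,\qquad \eta\triangleq\mu\lambda .$$

**Assumption 5.1 (Common risk and start).** All agents have the risk $J=\frac\lambda2\rho^2$ and start at a point $o$ with $\rho(o)=D\ge1$. We have $s\le1/2$ and $0<\eta\le s^2/(2D)$. At $w=w_{k,t-1}$,

$$-\mu\widehat{\nabla J}_k(w)=\eta\exp_w^{-1}(w^*)+s_k\,\omega_{k,t}\,\mathbf 1\{\rho(w)\le2D\},$$

where $0\le s_k\le s$ and $\omega_{k,t}$ is a random unit tangent vector. Given the past $\mathcal F_{t-1}$, these vectors are independent and have mean zero.

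The cutoff at $2D$ only serves to keep the iterates in a compact set. We use two models for the directions.

**Assumption 5.2 (Isotropic noise).** $\mathcal M=\mathbb H^2$, and each $\omega_{k,t}$ is uniform on the unit circle.

**Assumption 5.3 (Orthogonal noise).** $\mathcal M=\mathbb H^{2K}$ and $s_k=s$. The vectors $\omega_{1,t},\dots,\omega_{K,t}$ are obtained by putting independent fair signs on an $\mathcal F_{t-1}$-measurable orthonormal family that is Minkowski-orthogonal to $w^*,w_{1,t-1},\dots,w_{K,t-1}$.

Such a family exists because the orthogonal complement of these $K+1$ vectors is spacelike and has dimension at least $K$. This model idealizes isotropic noise in high dimension.

Let $\mathcal B$ be the closed ball of radius $3D$ about $w^*$, and put $\zeta=\zeta(3D)\in[3D,3.1D]$. On $\mathcal B$, the risk is $\lambda$-strongly geodesically convex and $\lambda\zeta$-smooth. The following baselines are standard.

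**Lemma 5.4.**

*(a) Under Assumption 5.1 in hyperbolic space, if $\alpha\le1/\zeta$, then all iterates of (4)–(5) stay in $\mathcal B$.*

*(b) On a Hadamard manifold with curvature at least $-1$, let the agents share any geodesically convex risk $J$ with minimizer $w^*$, and let the noise have mean zero and variance at most $\sigma^2$. Suppose that all iterates stay in the ball of radius $r$ about $w^*$, on which $\|\nabla J\|\le G$. If $C$ is doubly stochastic and $\alpha\le1/\zeta(r)$, then*

$$\frac1{KT}\sum_{t=0}^{T-1}\sum_k\mathbb E\{J(w_{k,t})-J(w^*)\}\le\frac{r^2}{2\mu T}+\frac{\zeta(r)\mu}{2}(G^2+\sigma^2). \tag{6}$$

*(c) Under Assumption 5.1 in hyperbolic space, with $\eta=s^2/(8D)$, the centralized iterates satisfy*

$$\mathbb E\rho(w_t)^2\le e^{-\eta t}D^2+\frac{32D^2}{K^2}+\frac{8D}{K}. \tag{7}$$

*Proof.* Appendix A.1. □

Part (b) follows the argument of Nguyen & Uribe (2026a). We use it as the benchmark because the constant $\tau$ of Wang et al. (2025a) involves the smallest Hessian eigenvalue of the consensus penalty, which is zero at consensus.

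### 5.2. Preliminary lemmas

The first lemma quantifies the outward drift caused by noise. For $v\in\mathbb R^2$ define the smooth function

$$B(v)=\log\Big(\cosh\|v\|+v_1\frac{\sinh\|v\|}{\|v\|}\Big)=v_1+\frac{v_2^2}{2}+O(\|v\|^3). \tag{8}$$

**Lemma 5.5.** *Let $x,y\in\mathbb H^2$. Use orthonormal coordinates in $T_x\mathbb H^2$ whose first axis points away from $y$, with any axis allowed if $x=y$. Then*

$$0\le d(\exp_xv,y)-d(x,y)-B(v)\le e^{2\|v\|-2d(x,y)}.$$

*Proof.* Appendix A.2. □

Next, put

$$u(x)=\rho(x)-D,\qquad h(x,y)=\tfrac12\big(d(x,y)-u(x)-u(y)\big).$$

In a tree, $h(x,y)$ would locate the point where the paths from $x$ and $y$ to $w^*$ merge. The next lemma shows that an agent far from this point can hardly move it.

**Lemma 5.6.** *For $x\notin\{y,w^*\}$ in $\mathbb H^2$, let $\psi$ be the angle at $x$ between the directions to $y$ and to $w^*$. Then*

$$\|\nabla_xh(x,y)\|=\sin(\psi/2)\le e^{-u(x)-h(x,y)}.$$

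*Proof.* Appendix A.3. □

The spoke lengths will be governed by the *signless* Laplacian $S$ of the network. Define

$$q_k=1-c_{kk},\qquad q=\min_kq_k,\qquad S_{kk}=q_k,\qquad S_{k\ell}=c_{\ell k}\ \ (\ell\ne k),$$

$$M=(1-\eta)(I-\alpha S),\qquad \bar\alpha=\max\{\alpha,8\eta\}.$$

We have $q>0$ whenever each agent has a neighbor. Call a number $\Gamma$ *admissible* if $\Gamma\ge1/\bar\alpha$ and $\Gamma\ge\sum_{j\ge0}\|M^j\|_\infty$.

**Lemma 5.7.** *Let $0<\alpha\le1/2$. Then $\|M\|_\infty=1-\eta$, so $\Gamma=1/\eta$ is admissible. Moreover, for all $k$ and $t$,*

$$\frac q{16}\min\{1,\bar\alpha t\}\le[(I-M^t)\mathbf 1]_k\le3\min\{1,\bar\alpha t\}.$$

*Proof.* Appendix A.4. □

Finally, call $x_1,\dots,x_m\in\mathbb H^n$ a *regular family* if all pairwise distances have one value $\delta$ and all distances to $w^*$ have one value $\rho$. With $\bar x=\frac1m\sum_kx_k$, define its *radius* $R$ and *center* $z\in\mathbb H^n$ by $\bar x=\cosh R\;z$.

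**Lemma 5.8.** *A regular family satisfies*

$$d(x_k,z)=R,\qquad\cosh\rho=\cosh R\,\cosh\rho(z),\qquad\sinh^2R=2(1-\tfrac1m)\sinh^2(\delta/2).$$

*Under Assumptions 5.1 and 5.3, suppose that $m\ge2$ agents form a regular family with $0<\rho\le2D$. Set*

$$\nu=\sqrt{\eta^2\rho^2+s^2},\qquad \tilde g=\eta\rho\frac{\sinh\nu}\nu,\qquad \tilde s=s\frac{\sinh\nu}\nu,\qquad A=\cosh\nu-\tilde g\coth\rho .$$

*After step (4) these agents form a regular family with*

$$\frac{\cosh\rho^+}{\cosh\rho}=\cosh\nu-\tilde g\tanh\rho,\qquad \frac{\cosh^2R^+}{\cosh^2R}=A^2+\frac{1-A^2+(1-\frac1m)\tilde s^2}{\cosh^2R}. \tag{9}$$

*Proof.* Appendix A.5. □

### 5.3. Freezing on every network

**Theorem 5.9.** *There is an absolute constant $c>0$ with the following property. Let $C$ be left-stochastic with $q>0$. Let $0<\alpha\le1/2$, $0<s\le cq$, $D\ge1$ and $\eta=s^2/(8D)$. Suppose that, for an admissible $\Gamma$,*

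$$N\triangleq\frac{c\,q^3s^2}{\bar\alpha^2\,\Gamma}\ \ge\ 3\log(2K).$$

*Then there are noise levels $s_k\in[s/2,s]$, all equal if the self-weights $c_{kk}$ are equal, such that the following holds under Assumptions 5.1 and 5.2. With probability at least $1-e^{-N}$, the iterates of (4)–(5) satisfy*

$$d(w_{k,t},o)\le\tfrac14\min\{D,\ s^2/\alpha\}\qquad\text{for all }k\text{ and all }t\le e^N. \tag{10}$$

*Proof.* Appendix B.1. □

When $s^2/\alpha\ll D$, the agents agree to within a small fraction of their distance to the optimum, and they still make almost no progress. For the usual range of $\alpha$, the theorem shows that the noise term of (6) is attained.

**Corollary 5.10.** *Let $C,s,D,\eta$ be as in Theorem 5.9. Suppose that $0<\alpha\le1/\zeta$ and $N_0\triangleq cq^3s^4D\ge3\log(2K)$. On the instance of that theorem, for every $T\le e^{N_0}$, every estimate $\widehat w$ in the closed convex hull of $\{w_{k,t}:k\le K,\ t\le T\}$ satisfies*

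$$\mathbb E\{J(\widehat w)-J(w^*)\}\ge\frac{\zeta\mu\sigma^2}{100}.$$

*If $C$ is doubly stochastic and $T\ge1/\eta$, the left side of (6) is at most $\zeta\mu\sigma^2$ on this instance.*

*Proof.* Appendix B.2. □

The lower bound covers individual iterates, Fréchet means across the network, and the streaming average of Wang et al. (2025a). For comparison, if $D\ge K$, then (7) gives the centralized strategy an excess risk $O(\zeta\mu\sigma^2/K^2)$ after $O(Ds^{-2}\log K)$ iterations.

### 5.4. The exact learning curve

The next result determines the delay from both sides.

**Theorem 5.11.** *Fix $K\ge2$ and let $c_{\ell k}=1/K$. Under Assumptions 5.1 and 5.3, take $\eta=s^2/(2D)$ and put $\Lambda=s^2/(2\alpha)$. Consider any sequence of parameters with*

$$s\to0,\qquad \Lambda=o(D),\qquad \log(1/\eta)=o(\Lambda).$$

*For each fixed $x\ge0$, the iterates of (4)–(5) satisfy, for every realization of the signs,*

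$$\frac{\rho(w_{k,t})}{D}\ \longrightarrow\ 1-\Big(1-\frac1K\Big)\min\{x,1\}\qquad\text{at }t=\lceil e^{x\Lambda}\rceil. \tag{11}$$

*Uniformly in $t$, the same ratio is $1+o(1)$ for the non-cooperative strategy and $\frac1K+(1-\frac1K)(1-\eta)^t+o(1)$ for the centralized strategy.*

*Proof.* Appendix B.3. □

For example, $D=s^{-3}$ and $\alpha=1/\zeta$ satisfy the hypotheses. The proof identifies what replaces the Euclidean centroid identity here: the center of a network of radius $R$ follows the centralized recursion, slowed down by the factor $\cosh^2R$.

### 5.5. Large combination steps and Fréchet averaging

The preceding exponents are large only when $\alpha$ is small. On a star, a larger $\alpha$ does not remove the problem. Let agent $K$ be the hub, and use the Metropolis weights $c_{kK}=c_{Kk}=c_{KK}=1/K$ and $c_{kk}=1-1/K$ for $k<K$.

**Theorem 5.12.** *There is an absolute constant $c'>0$ with the following property. Let $0<s\le c'$, $K\ge s^{-3}$, $0<\alpha\le1$, $D\ge Ks^2/(c'\alpha)$ and $\eta=s^2/(8D)$. Under Assumptions 5.1 and 5.3, the iterates of (4)–(5) on the star satisfy, for every realization of the signs,*

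$$d(w_{k,t},o)\le D/4\qquad\text{for all }k\text{ and all }t\le\exp\Big(\frac{Ks^2}{32\alpha}\Big).$$

*The statement with $\alpha=1$ also holds for Fréchet averaging.*

*Proof.* Appendix B.4. □

Fix $s$ and $\alpha$, and take the smallest allowed $D$. By (7), the centralized strategy reduces the mean square distance by a factor of order $K^2$ in $O(K\log K)$ iterations. The star needs $e^{\Omega(K)}$ iterations to halve it.

## 6. Examples and applications

### 6.1. The complete graph with isotropic noise

Let $c_{\ell k}=1/K$ with $K\ge3$. Then $S=(1-\frac2K)I+\frac1K\mathbf 1\mathbf 1^T$. Splitting off the direction $\mathbf 1$ gives $\|M^j\|_\infty\le3(1-\alpha/3)^j$, so $\Gamma=9/\alpha$ is admissible. For $s\le2c/3$ and $s^2/D\le\alpha\le1/2$, the exponent of Theorem 5.9 is therefore

$$N\ge\frac{c\,\mu^2\sigma^2}{31\,\alpha}.$$

This is the order found in Theorem 5.11. In this range, a guarantee that the network halves its distance to the optimum within $T$ iterations, with probability at least $1/2$, requires

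$$\mu^2\sigma^2=O\big(\alpha\log(KT)\big).$$

As an illustration, take $K$ large, $s=1/K$, $D=K^3$ and $\alpha=1/\zeta$. The centralized mean square distance is $O(D^2/K^2)$ after $O(K^5\log K)$ iterations. That of the fully connected network stays above $D^2/2$ for $e^{\Omega(K)}$ iterations.

### 6.2. Positive definite matrices

For curvature $-\kappa$, the results apply after rescaling lengths, which replaces $s$ by $\sqrt\kappa\,\mu\sigma$ and $D$ by $\sqrt\kappa D$. Under the affine-invariant metric, the $2\times2$ positive definite matrices of determinant one form a hyperbolic plane with $\kappa=1/2$. This plane embeds totally geodesically in $\mathcal S_n^{++}$ for every $n\ge2$. Theorem 5.9 thus applies on $\mathcal S_n^{++}$, with noise tangent to that plane.

## 7. Conclusions

In hyperbolic space, gradient noise can hold a cooperating network near its starting point on a strongly geodesically convex problem. For $\alpha\le1/\zeta$, small fixed $\mu\sigma$ and large $\zeta$, the single-agent noise term is attained on every network for exponentially many iterations. The complete-graph example shows that a steady-state analysis can miss this effect entirely. Whether an exponential delay also occurs on bounded-degree networks with Metropolis weights and constant $\alpha$ remains open. Appendix C discusses the limitations.

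## A. Proofs of the lemmas

### A.1. Lemma 5.4

Apply the right side of (3) to step (5), and its left side to each vector $\exp^{-1}_{\phi_k}\phi_\ell$. By Jensen's inequality, if $\rho(\phi_k)\le r$,

$$\rho(w_k)^2\le(1-\alpha)\rho(\phi_k)^2+\alpha\sum_\ell c_{\ell k}\rho(\phi_\ell)^2-\alpha(1-\alpha\zeta(r))\sum_\ell c_{\ell k}d^2(\phi_k,\phi_\ell). \tag{12}$$

(a) By (12), step (5) preserves $\mathcal B$. Step (4) has length at most $2\eta D+s\le D$ when $\rho\le2D$, and it decreases $\rho$ otherwise.

(b) By (12) and double stochasticity, step (5) does not increase $\sum_k\rho^2$. By (3) and convexity,

$$\mathbb E\rho(\phi_{k,t+1})^2\le\mathbb E\rho(w_{k,t})^2-2\mu\,\mathbb E\{J(w_{k,t})-J(w^*)\}+\zeta(r)\mu^2(G^2+\sigma^2).$$

Summing over $k$ and $t$ gives (6).

(c) The iterates stay in $\mathcal B$ as in (a). Write $\rho=\rho(w_t)$. Since $\zeta(\rho)\le1+\rho$,

$$\mathbb E\{\rho(w_{t+1})^2\mid\mathcal F_t\}\le(1-2\eta)\rho^2+(1+\rho)(\eta^2\rho^2+8\eta D/K).$$

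We have $(1+\rho)\eta\le1/2$ and $8\rho D/K\le\rho^2/2+32D^2/K^2$. The right side is thus at most $(1-\eta)\rho^2+\eta(32D^2/K^2+8D/K)$. Iterating gives (7). □

### A.2. Lemma 5.5

Let $r=d(x,y)$ and $r'=d(\exp_xv,y)$. The hyperbolic law of cosines reads

$$2\cosh r'=e^{r+B(v)}+e^{-r+B(-v)}.$$

Since $B(v)+B(-v)\ge0$, we get $\cosh r'\ge\cosh(r+B(v))$, which gives the lower bound. Since $|B(\pm v)|\le\|v\|$, we get $e^{r'}\le e^{r+B(v)}(1+e^{2\|v\|-2r})$, which gives the upper bound. □

### A.3. Lemma 5.6

The gradient is half the difference of two unit vectors at angle $\psi$, so its norm is $\sin(\psi/2)$. Put $b=d(x,y)$, $b'=\rho(x)$ and

$$\gamma=u(x)+h(x,y)=\tfrac12(b+b'-\rho(y))\in[0,\min\{b,b'\}].$$

The hyperbolic half-angle formula gives

$$\sin^2\frac\psi2=\frac{\sinh(b-\gamma)\sinh(b'-\gamma)}{\sinh b\,\sinh b'}\le e^{-2\gamma}.\qquad\square$$

### A.4. Lemma 5.7

Each row of $I-\alpha S$ has absolute sum one, so $\|M\|_\infty=1-\eta$. Also $\|I-M\|_\infty\le\eta+2\alpha\le3\bar\alpha$. Hence $\|I-M^t\|_\infty\le\min\{2,3\bar\alpha t\}$, which proves the upper bound.

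For the lower bound, consider the Markov chain that jumps from $i$ to $\ell\ne i$ with probability $\alpha c_{\ell i}$ and otherwise stays. Start it at $k$, and let $\pi_t$ be the probability of an odd number of jumps by time $t$. Then $[(I-\alpha S)^t\mathbf 1]_k=1-2\pi_t$, and

$$\pi_{t+1}\ge(1-\alpha)\pi_t+\alpha q(1-\pi_t)\ge(1-2\alpha)\pi_t+\alpha q.$$

Thus $2\pi_t\ge q(1-(1-2\alpha)^t)$, and

$$[(I-M^t)\mathbf 1]_k\ge q\big(1-(1-\eta)^t(1-2\alpha)^t\big)\ge q(1-e^{-\bar\alpha t/8})\ge\frac q{16}\min\{1,\bar\alpha t\}.\qquad\square$$

### A.5. Lemma 5.8

Regularity gives

$$\langle x_k,\bar x\rangle=\langle\bar x,\bar x\rangle=-\frac{1+(m-1)\cosh\delta}{m},\qquad\langle x_k,w^*\rangle=\langle\bar x,w^*\rangle.$$

The first three identities follow, as does $\|x_k-\bar x\|^2=\sinh^2R$. By (2), adaptation maps $x_k$ to

$$x_k^+=Ax_k+\frac{\tilde g}{\sinh\rho}w^*+\tilde s\,\omega_k .$$

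By Assumption 5.3 these points form a regular family. Their product with $w^*$ gives the first formula in (9). Moreover, $x_k^+-\bar x^+=A(x_k-\bar x)+\tilde s(\omega_k-\bar\omega)$ is an orthogonal sum. Hence $\sinh^2R^+=A^2\sinh^2R+(1-\frac1m)\tilde s^2$, which is the second formula. □

## B. Proofs of the theorems

### B.1. Theorem 5.9

Let $\varepsilon>0$ be a sufficiently small absolute constant and take $c=\varepsilon^2$. Constants in $O(\cdot)$ are absolute and independent of $\varepsilon$. For vectors, $O(\cdot)$ refers to the maximum norm. Define

$$\Phi=\frac{s^2}{\bar\alpha}=\min\Big\{D,\frac{s^2}\alpha\Big\},\qquad \varphi(t)=\min\{s^2t,\Phi\},\qquad \bar u=\frac\Phi{40},$$

$$H=\frac{\varepsilon q^2\Phi}{\bar\alpha\Gamma},\qquad t_0=\Big\lceil\frac{6400H}{qs^2}\Big\rceil,\qquad T=\lfloor e^N\rfloor .$$

Then $N=\varepsilon qH$ and $1/\varepsilon\le H\le\varepsilon q^2\Phi$. In particular,

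$$T\le e^H\le e^D,\qquad 6400H/q\le\varphi(t_0)=O(H/q).$$

Write $u_{k,t}=u(w_{k,t})$, and let $\boldsymbol u_t$ be the vector of these values.

**Step 1: Choice of the noise levels.** Let $\omega$ be uniform on the unit circle. For $0\le s'\le s$ and $\|a\|\le s^2$, (8) gives

$$\mathbb EB(s'\omega+a)=a_1+\frac{s'^2}4+O(s^3),\qquad \frac{\partial}{\partial a_1}\mathbb EB(s'\omega+a)=1+O(s). \tag{13}$$

Put $b(s',g)=\mathbb EB(s'\omega-(g,0))$. Let $s_k$ be the smallest solution in $[s/2,s]$ of

$$b\big(s_k,\eta(D+\bar u)\big)=2\alpha q_k\bar u. \tag{14}$$

The right side lies in $[0,s^2/20]$, and $\eta(D+\bar u)\in[s^2/8,41s^2/320]$. By (13), the left side is negative at $s/2$ and exceeds $s^2/20$ at $s$, so a solution exists. It depends on $k$ only through $q_k$.

**Step 2: The good event.** Let $\tau$ be the first time some $w_{k,t}$ is farther than $D/2$ from $o$. For $t\le\tau$ the noise is on, and each adaptation step has length at most $2s$. Lemma 5.5, (13) and (14) give

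$$\mathbb E\{u(\phi_{k,t})\mid\mathcal F_{t-1}\}=u_{k,t-1}+2\alpha q_k\bar u-\eta(1+O(s))(u_{k,t-1}-\bar u)+O(e^{-D}). \tag{15}$$

For $k\ne\ell$ we also have

$$\mathbb E\{h(\phi_{k,t},\phi_{\ell,t})\mid\mathcal F_{t-1}\}\ge h(w_{k,t-1},w_{\ell,t-1})-O(s^3+e^{-D}). \tag{16}$$

To see this, move the two agents one after the other. In each move the noise is independent of the other agent's position. Apply Lemma 5.5 and (13) to the distances to that position and to $w^*$. The terms in $s_k^2/4$ cancel. The gradient step $a$ has first coordinate at least $-\|a\|$ in the former coordinates and exactly $-\|a\|$ in the latter. This proves (16).

For $t\le\tau$, let $\xi_{k,t}$ and $\chi_{k\ell,t}$ be the deviations of $u(\phi_{k,t})$ and $h(\phi_{k,t},\phi_{\ell,t})$ from their conditional means. Set them to zero for $t>\tau$. They are martingale differences bounded by $4s$ and $8s$, respectively.

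We have $\sum_{j<t}\|M^j\|_\infty^2\le\min\{t,\Gamma\}$. By Azuma's inequality, outside an event of probability $(2KT+K^2)e^{-3N}\le e^{-N}$,

$$\Big\|\sum_{j=1}^tM^{t-j}\boldsymbol\xi_j\Big\|_\infty\le10s\sqrt{N\min\{t,\Gamma\}}\quad(t\le T),\qquad \sum_{j=1}^{t_0}\chi_{k\ell,j}\ge-20s\sqrt{Nt_0}\quad(k\ne\ell). \tag{17}$$

Assume (17) from now on. We prove by induction on $t\le T$ that

$$\frac{q\varphi(t)}{1280}-\frac H2\le u_{k,t}\le\frac{\varphi(t)}8+\frac H2, \tag{18}$$

$$h(w_{k,t},o)\le3H,\qquad h(w_{k,t},w_{\ell,t})\le3H\quad(k\ne\ell). \tag{19}$$

These imply $d(w_{k,t},o)=u_{k,t}+2h(w_{k,t},o)\le\Phi/8+7H\le\Phi/4$, which is (10).

Both statements hold at time zero. Assume that they hold at all times before $t$. Then $t\le\tau$, and for every $1\le j\le t$,

$$d(\phi_{k,j},\phi_{\ell,j})\le\varphi(j-1)/4+8H. \tag{20}$$

Each combination step up to time $t$ therefore has length at most $\alpha\Phi\le s^2$. For $j\le t_0$, its length is $O(\alpha H/q)$.

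**Step 3: The merging points stay in place.** Interpolate the first $t$ iterations by moving the agents one at a time along their geodesic steps. In each iteration, perform all adaptation steps first and then all combination steps. Along this path $u\ge-H$, and any two agents together travel at most $6sT\le e^H$.

Wherever $h\ge2H$, Lemma 5.6 bounds its gradient by $e^{-H}$. The lemma applies because $u(x)+h(x,y)>0$ forces $x\ne y$. Since $h$ starts at zero, it stays below $2H+1$ along the whole path. The same argument applies to the pair formed by an agent and $o$. This proves (19).

Suppose now that $t\ge t_0$. The function $h$ is 1-Lipschitz in each argument. By (16), (17) and the bound on the early combination steps,

$$h(w_{k,t_0},w_{\ell,t_0})\ge-20s\sqrt{Nt_0}-O\Big(t_0\big(s^3+e^{-D}+\alpha H/q\big)\Big)\ge-O(\sqrt\varepsilon H)\ge-\frac H2 .$$

Here we used

$$s^2Nt_0=O(\varepsilon H^2),\qquad t_0s^3=O(sH/q),\qquad t_0e^{-D}\le1,\qquad \frac{t_0\alpha H}q=O\Big(\frac{H^2}{q^2\Phi}\Big).$$

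From time $t_0$ to time $t$, the induction hypothesis gives $u\ge4H$ along the path. As long as $h\ge-H$, its gradient is at most $e^{-3H}$, so $h$ changes by at most one in total. Consequently, for every pair of distinct agents,

$$-H\le h\le3H\quad\text{along the path from time }t_0\text{ to time }t. \tag{21}$$

**Step 4: The combination step is almost linear.** We claim that, for $1\le j\le t$,

$$u_{k,j}=u(\phi_{k,j})-\alpha\sum_{\ell\ne k}c_{\ell k}\big(u(\phi_{k,j})+u(\phi_{\ell,j})\big)+O(\alpha H/q). \tag{22}$$

For $j\le t_0$, both the length of the step and the term containing the sum are $O(\alpha H/q)$, so (22) holds.

For $j>t_0$, put $U=u(\phi_{k,j})$. By (18), $U\ge4H$ and $U\ge q\varphi(j-1)/1600$. Hence (20) gives $d(\phi_{k,j},\phi_{\ell,j})=O(U/q)$. By (21) and Lemma 5.6, the unit vectors at $\phi_{k,j}$ pointing to $\phi_{\ell,j}$ and to $w^*$ differ by at most $2e^{-U/2}$.

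The tangent vector in (5) is therefore within $O(\alpha Ue^{-U/2}/q)=O(\alpha/q)$ of the vector that points to $w^*$ and has length $\alpha\sum_\ell c_{\ell k}d(\phi_{k,j},\phi_{\ell,j})$. The exponential map is 2-Lipschitz on the unit ball, so $u$ decreases by that length up to $O(\alpha/q)$. Substituting $d(x,y)=u(x)+u(y)+2h(x,y)$ and using (21) proves (22).

**Step 5: Closing the induction.** Combine (15) and (22), using $[S\mathbf 1]_k=2q_k$. The cross term $\alpha S(\alpha\bar uS\mathbf 1+\boldsymbol\xi_j)$ is $O(\alpha s)$ and can be absorbed in the error. We obtain

$$\boldsymbol u_j-\bar u\mathbf 1=M(\boldsymbol u_{j-1}-\bar u\mathbf 1)+\boldsymbol\xi_j+O\big(\alpha H/q+s\eta\Phi+e^{-D}\big).$$

Unroll this recursion from $\boldsymbol u_0=0$. Since $\sum_{j<t}\|M^j\|_\infty\le\min\{t,\Gamma,1/\eta\}$, the three error terms accumulate to at most constant multiples of

$$\frac{\alpha H}q\min\{t,\Gamma\}\le\varepsilon q\varphi(t),\qquad s\Phi\min\{\eta t,1\}\le\varepsilon q\varphi(t),\qquad Te^{-D}\le1 .$$

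The first bound in (17) is at most $10\sqrt{\varepsilon qH\varphi(t)}$ if $t\le1/\bar\alpha$. Otherwise it is at most $10s\sqrt{N\Gamma}\le10\varepsilon q\varphi(t)$. In both cases it is at most $H/4+100\varepsilon q\varphi(t)$. Thus

$$\|\boldsymbol u_t-\bar u(I-M^t)\mathbf 1\|_\infty\le H/2+O(\varepsilon q\varphi(t)).$$

By Lemma 5.7, every entry of $\bar u(I-M^t)\mathbf 1$ lies in $[q\varphi(t)/640,\ 3\varphi(t)/40]$. For small $\varepsilon$ this gives (18) at time $t$ and completes the induction. □

### B.2. Corollary 5.10

Take $\Gamma=1/\eta$. Since $\bar\alpha\le1/(3D)$, we have $N=cq^3s^4/(8D\bar\alpha^2)\ge N_0$, so Theorem 5.9 applies. Balls are convex, so $\rho(\widehat w)\ge3D/4$ with probability at least $1-e^{-N}\ge63/64$. With $\lambda=\mu\sigma^2/(8D)$,

$$\mathbb E\{J(\widehat w)-J(w^*)\}\ge\frac{63}{64}\cdot\frac9{256}D\mu\sigma^2\ge\frac{\zeta\mu\sigma^2}{100}.$$

For the upper bound, apply Lemma 5.4(a) and (b) with $r=3D$ and $G=3\lambda D\le\sigma/2$. For $T\ge1/\eta$, the two terms on the right of (6) are at most $\frac3{16}\zeta\mu\sigma^2$ and $\frac58\zeta\mu\sigma^2$. □

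### B.3. Theorem 5.11

Here $q=1-1/K$. The hypotheses imply that $\Lambda\to\infty$, $\alpha\to0$ and $\eta/\alpha=\Lambda/D\to0$. They also imply $e^{-D/K}=o(s^2)$.

**Step 1: The combination step.** Suppose that the points $\phi_k$ form a regular family with center $z$ and radius $R>0$. By (2), the vector $\frac1K\sum_\ell\exp^{-1}_{\phi_k}\phi_\ell$ points to $z$. The base angle of the isosceles triangle $z\phi_k\phi_\ell$ has cosine $\tanh(\delta/2)/\tanh R$, so this vector has length

$$F=q\,\delta\,\frac{\tanh(\delta/2)}{\tanh R}.$$

Lemma 5.8 gives $2R-\log2\le\delta\le2R$. Since $\delta\tanh(\delta/2)\ge\delta-1$, we get $2qR-2\le F\le2qR$.

Step (5) moves every agent toward $z$ by $\alpha F$. It thus preserves regularity and the center, and it decreases $\log\cosh R$ by $\alpha(2q\log\cosh R+O(1))$.

**Step 2: A planar recursion.** By Step 1 and Lemma 5.8, the agents remain a regular family. Put

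$$\theta=\frac{\log\cosh\rho(z)}D,\qquad y=\frac{2\log\cosh R}\Lambda,$$

so that $\log\cosh\rho=D\theta+\Lambda y/2$. The following estimates are uniform in the region $1/(2K)\le\theta\le1$, $0\le y\le4$. There, $\rho/D=\theta+o(1)$ and $e^{-2\rho}=o(s^2)e^{-\Lambda y}$. The quantities in (9) satisfy

$$A=1+\frac{s^2}2(1-\theta+o(1)),\qquad \frac{\cosh\rho^+}{\cosh\rho}=A+O(e^{-2\rho}),\qquad 1-A^2+q\tilde s^2=s^2\Big(\theta-\frac1K+o(1)\Big).$$

Take logarithms in (9) and add the effect of Step 1. This yields

$$\theta_{t+1}-\theta_t=-\eta\,e^{-\Lambda y_t}\Big(\theta_t-\frac1K+o(1)\Big), \tag{23}$$

$$y_{t+1}-y_t=2\alpha\Big(1-\theta_t-qy_t+\big(\theta_t-\tfrac1K\big)e^{-\Lambda y_t}+o(1)\Big). \tag{24}$$

Initially $y_0=0$ and $1-o(1)=\theta_0\le1$. All increments are $o(1)$. Outside any fixed neighborhood of $1/K$, the variable $\theta$ moves toward $1/K$. The variable $y$ decreases whenever $y\ge3$. Hence the trajectory stays in the region, and $\theta_t\ge1/K-o(1)$ for all $t$.

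**Step 3: Hitting times.** Fix $\vartheta\in(1/K,1)$. Let $T(\vartheta)$ be the first time that $\theta_t\le\vartheta$. By (23), this inequality persists at all later times. We claim that

$$\frac{\log T(\vartheta)}\Lambda\longrightarrow x(\vartheta)\triangleq\frac{1-\vartheta}q. \tag{25}$$

For the upper bound, fix $\epsilon>0$. Before time $T(\vartheta)$, (24) shows that $y$ decreases whenever $y\ge x(\vartheta)+\epsilon$. Hence $y_t\le x(\vartheta)+2\epsilon$ during this period. By (23), each iteration then decreases $\theta$ by at least $\frac12(\vartheta-\frac1K)\eta e^{-\Lambda(x(\vartheta)+2\epsilon)}$. Since $\log(1/\eta)=o(\Lambda)$, the upper limit in (25) is at most $x(\vartheta)+2\epsilon$.

For the lower bound, fix $\vartheta'\in(\vartheta,1)$ and $0<\epsilon<x(\vartheta')/2$. At time $T(\vartheta')$ we have $\theta=\vartheta'-o(1)$. From then on, $y$ increases by at least $\alpha q\epsilon$ whenever $y\le x(\vartheta')-\epsilon$. After $O(1/(\alpha\epsilon))$ further iterations, $y\ge x(\vartheta')-2\epsilon$ therefore holds permanently.

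During those iterations $\theta$ changes by $O(\eta/(\alpha\epsilon))=o(1)$. Afterwards it decreases by at most $e^{-\Lambda(x(\vartheta')-2\epsilon)}$ per iteration. So the lower limit in (25) is at least $x(\vartheta')-2\epsilon$. Letting $\epsilon\to0$ and $\vartheta'\to\vartheta$ proves (25).

Together with $1/K-o(1)\le\theta_t\le1$ and $\rho/D=\theta+o(1)$, this gives (11).

**Step 4: The baselines.** A non-cooperative agent has orthogonal noise of length $s'=s$, and the centralized iterate has orthogonal noise of length $s'=s/\sqrt K$. Put $\theta=D^{-1}\log\cosh\rho$. The first formula in (9), with $s'$ in place of $s$, gives

$$\theta_{t+1}-\theta_t=-\eta\big(\theta_t-(s'/s)^2+o(1)\big)$$

uniformly for $1/(2K)\le\theta_t\le3/2$. This interval is invariant, and solving the recursion proves both claims. □

### B.4. Theorem 5.12

Put $a=\alpha/K$ and $\Phi=s^2/a$. The hypotheses give $\Phi\ge1/s$, $s/\alpha\le s^2\Phi$ and $\Phi\le c'D$. Under either combination rule, each leaf moves a fraction $a$ of the way to the hub.

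**Step 1: Symmetry.** We maintain that the leaves form a regular family and are equidistant from the hub. Let $z$ and $R$ be their center and radius, let $L=\log\cosh R$, and let $p$ be the distance from the hub to $z$.

Let $\Sigma$ be the totally geodesic subspace of points that are Minkowski-orthogonal to all differences of leaves. It contains $w^*$, the hub and $z$. The point $z$ is the projection of every leaf onto $\Sigma$.

Adaptation preserves the symmetry by the formula for $x_k^+$ in Appendix A.5. The combination step of the leaves multiplies their differences by a common positive factor, so it preserves regularity and $\Sigma$. Permutations of the leaves extend to isometries whose common fixed set is $\Sigma$. Both rules commute with these isometries, so the new hub lies in $\Sigma$.

**Step 2: The center moves slowly.** During either step, move all leaves $x_k$ simultaneously along their geodesics. The Minkowski products of their positions and velocities are invariant under permutations of the leaves.

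If $\dot z\ne0$, the unit vector $n=\dot z/\|\dot z\|$ is a linear combination of $\bar x$ and $\dot{\bar x}$. So $\langle n,x_k\rangle$ does not depend on $k$, and it equals $\langle n,\bar x\rangle=0$. Thus $n$ is a unit tangent vector at every leaf, and

$$\|\dot z\|=\frac{\langle n,\dot{\bar x}\rangle}{\cosh R}\le\frac{\max_k\|\dot x_k\|}{\cosh R}. \tag{26}$$

**Step 3: The hub.** Consider the configuration just before a combination step. Let $\delta_0\in[p,p+R]$ be the distance from the hub to a leaf. The triangle formed by the hub, $z$ and a leaf has a right angle at $z$. Rule (5) therefore moves the hub toward $z$, and possibly past it, by

$$\alpha\Big(1-\frac1K\Big)\delta_0\frac{\tanh p}{\tanh\delta_0}\in\Big[\frac{\alpha p}2,\ p+R\Big].$$

Its new distance to this $z$ is at most

$$\max\{(1-\alpha/2)p,\ R\}. \tag{27}$$

For Fréchet averaging, the objective $\frac1{2K}\sum_\ell d^2(\cdot,\phi_\ell)$ is 1-strongly convex. Its gradient at $z$ has norm $p/K$, because the contributions of the leaves cancel. The new hub is thus within $p/K$ of $z$, and (27) holds with $\alpha=1$.

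**Step 4: Induction.** We show that, for $t\le e^{\Phi/32}$, all agents are within $D/4$ of $o$ and

$$\frac\Phi{16}\big(1-(1-2a)^t\big)\le L_t\le2\Phi,\qquad p_t\le R_t+\frac{20s}\alpha. \tag{28}$$

These statements hold at $t=0$. Assume that they hold up to time $t$, where $t+1\le e^{\Phi/32}$.

In the next adaptation step, $\rho\in[3D/4,5D/4]$, so $1+s^2/4\le A\le1+s^2$. The second ratio in (9) is a convex combination of $A^2$ and $1+(1-\frac1{K-1})\tilde s^2$. Hence $L$ increases by an amount in $[s^2/5,2s^2]$. Each agent moves at most $2s$, so by (26), $R$ and $p$ change by at most $4s$.

Since $R_t\le L_t+1$, the subsequent combination step of a leaf has length at most

$$a(2R_t+28s/\alpha)\le2aL_t+s^2/20\le s .$$

It decreases $L$ by at most this length. The distance to $\Sigma$ is convex and vanishes at the hub, so this step also multiplies $R$, and hence $L$, by at most $1-a$. Therefore

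$$(1-2a)L_t+s^2/8\ \le\ L_{t+1}\ \le\ (1-a)(L_t+2s^2).$$

During the combination step, $z$ moves at most $s$ and $R$ decreases by at most $s$. By (27),

$$(p_{t+1}-R_{t+1})_+\le(1-\alpha/2)(p_t-R_t)_++10s .$$

These inequalities give (28) at time $t+1$.

Finally, (28) implies $L_j\ge\frac1{32}\min\{s^2j,\Phi\}$. The radius changes by $O(s)$ within an iteration, so (26) yields

$$d(z_{t+1},o)=O\Big(s\sum_{j=0}^{t}e^{-L_j}\Big)=O\Big(\frac1s+s(t+1)e^{-\Phi/32}\Big)=O(\Phi).$$

By (28), $R_{t+1}$ and $p_{t+1}$ are also $O(\Phi)$. All the constants are absolute and $\Phi\le c'D$. For small $c'$, every agent is thus within $D/4$ of $o$, which completes the induction. □

## C. Discussion of the limitations

- The results are worst-case statements for a constant $\mu$ on domains that are large relative to the curvature scale. They do not rule out a linear speedup once $\mu$ is small enough relative to $\alpha$ and the network, or with diminishing step sizes.
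- The noise satisfies the usual conditions of zero mean and bounded variance. We do not claim that it arises from geodesically convex sample losses.
- Theorems 5.11 and 5.12 are proved only for orthogonal noise in dimension $2K$. For isotropic noise we prove a lower bound on the delay, and we do not claim that its exponent is optimal.
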